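\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\e{\epsilon}
\def\ff{\varphi}
\def\ga{\gamma}
\def\bt{\beta}
\def\la{\lambda}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Short proofs of two bounds for sparse approximation of individual functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two theorems of Burusheva and Temlyakov receive short proofs that start from the definition of the modulus of smoothness and rely on no earlier approximation results. The first is the $o$-bound for best $m$-term approximation. We obtain it by exchanging one term of a nearly optimal approximant, without running an algorithm. The second is the {\it a posteriori} bound for the Weak Chebyshev Greedy Algorithm. We obtain it without deriving or solving a nonlinear recurrence for the errors, and in a slightly stronger form.
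\end{abstract}

\section{Introduction}

An individual function can often be approximated better than the worst-case bound for its class predicts. The two main theorems of Burusheva and Temlyakov \cite{BT} make this precise for sparse approximation. One concerns best $m$-term approximation, and we prove it in Section \ref{A}. The other bounds the error of a greedy algorithm by quantities observed while it runs, and we prove it in Section \ref{D}. The two proofs are independent. We first fix the notation and state the results.

Throughout, $X\ne\{0\}$ is a real Banach space and $\D$ is a symmetric dictionary: $\D=-\D$ lies in the unit ball of $X$ and has dense span. The class $A_1^o(\D)$ consists of the sums $\sum_{i=1}^\infty c_ig_i$ with $g_i\in\D$ and $\sum_i|c_i|\le1$. Its closure is $A_1(\D)$. The distance from $f$ to the set of linear combinations of $m$ elements of $\D$ is written $\sigma_m(f,\D)$.

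Our standing assumption is that, for some $\ga>0$ and $1<q\le2$,
$$
\rho(u):=\sup_{\|x\|=\|y\|=1}\frac{\|x+uy\|+\|x-uy\|}{2}-1\le\ga u^q,\qquad u>0.
$$
By homogeneity, this says that
\begin{equation}\label{S}
\|x+y\|+\|x-y\|\le2\|x\|+2\ga\|y\|^q\|x\|^{1-q},\qquad x,y\in X,\quad x\ne0.
\end{equation}
We put
$$
p:=\frac{q}{q-1},\qquad K:=2(2\ga)^{1/q}.
$$
The first result is Theorem 1.1 of \cite{BT}.

\begin{Theorem}\label{T1}
Every $f\in A_1^o(\D)$ satisfies $\sigma_m(f,\D)=o(m^{-1/p})$.
\end{Theorem}

The proof in \cite{BT} keeps the first $m$ terms of the series and approximates the tail, and we borrow that reduction. The work lies in the tail, for which \cite{BT} quotes the convergence rate of the Relaxed Greedy Algorithm (see \cite{Tbook}, Chapter 6). The usual proofs of such a bound analyze an iteration (see also \cite{DGDS}, \cite{I}) or combine Maurey's random sampling with a type inequality \cite{P}. We replace this step by one average of (\ref{S}). The idea of exchanging a point of an extremal configuration is familiar from B\'ar\'any's proof of the colorful Carath\'eodory theorem \cite{B}. Using the coefficients as averaging weights goes back to Maurey.

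We turn to {\it a posteriori} bounds. For $x\ne0$, let $F_x\in X'$ be a functional with $\|F_x\|=1$ and $F_x(x)=\|x\|$. Write $\|F\|_\D:=\sup_{g\in\D}F(g)$. Fix numbers $t_k\in[0,1]$, $k\ge1$. The following algorithm comes from \cite{T01}.

\medskip
{\bf Weak Chebyshev Greedy Algorithm (WCGA).} Start from $f_0:=f$ and $\Phi_0:=\{0\}$. For $m=1,2,\dots$, as long as $f_{m-1}\ne0$, do the following.

1). Select $\ff_m\in\D$ with $F_{f_{m-1}}(\ff_m)\ge t_m\|F_{f_{m-1}}\|_\D$.

2). Find a point $G_m$ of $\Phi_m:=\spn\{\ff_1,\dots,\ff_m\}$ nearest to $f$.

3). Put $f_m:=f-G_m$.
\medskip

The information collected during the run is recorded by
$$
v_m:=\dist(\ff_m,\Phi_{m-1}),\qquad S_m:=1+\sum_{k=1}^m(t_k/v_k)^p,\qquad S_0:=1.
$$
A term with $t_k=0$ is read as zero. In all other terms $v_k>0$ (see Remark \ref{R1}). The second result is Theorem 1.3 of \cite{BT}.

\begin{Theorem}\label{T2}
Suppose that $\|f-f^\e\|\le\e$ and $f^\e/A\in A_1(\D)$, where $\e\ge0$ and $A>0$. Then the residuals of any realization of the WCGA satisfy
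$$
\|f_m\|\le\max\left\{2\e,\ 4(2\ga)^{1/q}AS_m^{-1/p}\right\}.
$$
\end{Theorem}

Since $a+b\le\max\{2a,2b\}$, this theorem follows, with the same constant, from the next one, which is what we prove.

\begin{Theorem}\label{T3}
Under the assumptions of Theorem \ref{T2},
\begin{equation}\label{M}
\|f_m\|\le\e+KAS_m^{-1/p}.
\end{equation}
\end{Theorem}

For a Hilbert space and $\e=0$, the {\it a posteriori} bound is due to Gao, Qian, Temlyakov and Cao \cite{GQTC}. The general proof in \cite{BT} follows the scheme of \cite{T01} and \cite{DeT}. It quotes an orthogonality lemma, proves an error reduction lemma, and removes the cases $A<\e$ and $\|f_m\|\le2\e$. It then uses two further lemmas (Lemmas 5.1 and 5.2 there) to pass to a nonlinear recurrence for $\|f_k\|^p$ and to solve it. The same scheme is used in \cite{L}. The shortest version known to us is Lemma 3.5 of Li and Zhang \cite{LZ}, where the recurrence is solved by summing increments of reciprocals. It assumes a quadratic upper bound for the objective, which corresponds to $q=2$, and it gives a bound additive in $\e$ in that case. For Hilbert spaces, an {\it a priori} bound of this additive kind appears in \cite{BCDD}.

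Our proof of (\ref{M}), for all $q$, rests on an alternative. Either the $m$th iteration reduces the error by the factor $S_{m-1}/S_m$, and (\ref{M}) is inherited from the previous iteration. Or it does not, and then $\|F_{f_{m-1}}\|_\D\le KS_m^{-1/p}$, which gives (\ref{M}) outright. The only tool is Lemma \ref{DL}, which also supplies the orthogonality and the start of the induction. That lemma is not new: it is the standard one-step estimate read backwards (compare \cite{DGHKT}, Proposition 2.6 and Remark 2.11), and we include its short proof. Inductions with two cases have also long been used for the scalar recurrences of greedy approximation (see \cite{DT}, \cite{BCDD}). The saving comes from applying the threshold $S_{m-1}/S_m$ directly to the algorithm.

\section{The $o$-bound for individual elements}\label{A}

{\bf Proof of Theorem \ref{T1}.} The tail of the series will be handled by the following lemma.

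\begin{Lemma}\label{AL}
Let $h=\sum_i\la_ig_i$, where $g_i\in\D$, $\la_i\ge0$ and $\sum_i\la_i=1$. Then for every $m\ge1$
$$
d:=\inf_{\psi_1,\dots,\psi_m\in\D}\|mh-\psi_1-\dots-\psi_m\|\le Km^{1/q}.
$$
\end{Lemma}

\begin{proof}
Assume $d>0$. Take any $x=mh-\psi_1-\dots-\psi_m$ with $\psi_j\in\D$, and put $y_{ij}:=g_i-\psi_j$, so that $\|y_{ij}\|\le2$. Passing from $x$ to $x-y_{ij}$ replaces $\psi_j$ by $g_i$. Hence $\|x-y_{ij}\|\ge d$, and (\ref{S}) gives
$$
\|x+y_{ij}\|+d\le2\|x\|+K^q\|x\|^{1-q}.
$$
The average of the vectors $x+y_{ij}$ with weights $\la_i/m$ is $(1+1/m)x$. Therefore, by the triangle inequality,
$$
(1+1/m)\|x\|+d\le2\|x\|+K^q\|x\|^{1-q}.
$$
Letting $\|x\|\to d$, we get $d/m\le K^qd^{1-q}$, that is, $d\le Km^{1/q}$.
\end{proof}

Write $f=\sum_ic_ig_i$ with $g_i\in\D$, $c_i\ge0$ and $\sum_ic_i\le1$, as the symmetry of $\D$ allows. Put $\bt_m:=\sum_{i>m}c_i$. If $\bt_m=0$ for some $m$, there is nothing to prove. Otherwise $f=\sum_{i\le m}c_ig_i+\bt_mh$ with $h$ as in Lemma \ref{AL}. Approximating $h$ by $(\psi_1+\dots+\psi_m)/m$, we find
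$$
\sigma_{2m+1}(f,\D)\le\sigma_{2m}(f,\D)\le K\bt_mm^{-1/p}.
$$
Since $\bt_m\to0$, Theorem \ref{T1} follows. \qed

\section{The a posteriori bound in Banach spaces}\label{D}

{\bf Proof of Theorem \ref{T3}.} We first show that $F_x$ is small on any subspace that approximates $x$ poorly.

\begin{Lemma}\label{DL}
Let $L$ be a subspace of $X$, and let $x\ne0$ and $\delta\ge0$ satisfy $\dist(x,L)\ge(1-\delta)\|x\|$. Then
$$
|F_x(y)|\le K\delta^{1/p}\|y\|,\qquad y\in L.
$$
\end{Lemma}

\begin{proof}
We may assume $\|x\|=\|y\|=1$ and $F_x(y)\ge0$. For $u>0$, by (\ref{S}),
$$
(1+uF_x(y))+(1-\delta)\le\|x+uy\|+\|x-uy\|\le2+2\ga u^q.
$$
Thus $F_x(y)\le(\delta+2\ga u^q)/u$. Take $u=(\delta/(2\ga))^{1/q}$ if $\delta>0$, and let $u\to0$ if $\delta=0$.
\end{proof}

We prove (\ref{M}) by induction. Lemma \ref{DL} with $L=X$, $\delta=1$ and $y=x$ shows that $K\ge1$. So $\|f\|\le\e+A\le\e+KA$, which is the case $m=0$.

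Let $m\ge1$, assume (\ref{M}) for $m-1$, and put
$$
\delta:=1-\frac{S_{m-1}}{S_m}=\frac{(t_m/v_m)^p}{S_m}.
$$

{\it Case 1: $\|f_m\|\le(1-\delta)\|f_{m-1}\|$.} Here (\ref{M}) follows from the induction hypothesis, because $1-\delta\le(S_{m-1}/S_m)^{1/p}\le1$.

{\it Case 2: $\|f_m\|>(1-\delta)\|f_{m-1}\|$.} As $f-f_{m-1}\in\Phi_{m-1}\subset\Phi_m$, we have
$$
\dist(f_{m-1},\Phi_m)=\|f_m\|\le\|f_{m-1}\|=\dist(f_{m-1},\Phi_{m-1}).
$$
In particular $\delta>0$, and so $t_m>0$. Let $F:=F_{f_{m-1}}$. Lemma \ref{DL}, applied to $\Phi_{m-1}$ with $0$ in place of $\delta$, shows that $F$ vanishes on $\Phi_{m-1}$. Choose $z\in\Phi_{m-1}$ with $\|\ff_m-z\|=v_m$. The selection rule and Lemma \ref{DL}, now applied to $\Phi_m$, give
$$
t_m\|F\|_\D\le F(\ff_m)=F(\ff_m-z)\le K\delta^{1/p}v_m=t_mKS_m^{-1/p}.
$$
Hence $F\le KS_m^{-1/p}$ on $\D=-\D$ and, by linearity and continuity, on all of $A_1(\D)$. Consequently,
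$$
\|f_m\|\le\|f_{m-1}\|=F(f_{m-1})=F(f)\le\e+F(f^\e)\le\e+KAS_m^{-1/p}.
$$
This proves Theorem \ref{T3}, and with it Theorem \ref{T2}. \qed

\begin{Remark}\label{R1}
The sums $S_m$ are well defined. Indeed, $F:=F_{f_{k-1}}$ vanishes on $\Phi_{k-1}$ by Lemma \ref{DL} with $\delta=0$. So $v_k=0$ implies $t_k\|F\|_\D\le F(\ff_k)=0$. Since $\D$ is symmetric and has dense span, $\|F\|_\D>0$, and therefore $t_k=0$.
\end{Remark}

\end{document}
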